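# The Worst-Case Cost of Momentum in Nonconvex Frank Wolfe at Small Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of Stochastic Frank Wolfe with momentum states bounds that do not depend on the momentum factor $\beta$. Standard analyses instead multiply the learning rate by $1/(1-\beta)$. We show that the correct factor depends on the shape of the constraint set. To every convex body $\Omega$ of dimension at least two we attach an explicit number $K_\Omega(\beta)$. For smooth objectives, a constant learning rate $\gamma$, and exact gradients or batch sizes tending to infinity, the long-run average Frank Wolfe gap is $\mathcal O(K_\Omega(\beta)\gamma)$. For $\beta\ge1/2$ and all sufficiently small $\gamma$, we construct an objective that attains this bound, up to a factor depending only on the width-to-diameter ratio of $\Omega$. The number $K_\Omega(\beta)$ equals $(1-\beta)^{-2/3}$ on Euclidean balls. It has order $(1-\beta)^{-p/(p+1)}$ on $\ell_p$ balls with $2\le p<\infty$, and order $(1-\beta)^{-1}$ on polytopes.

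## 1 Introduction

### 1.1 Background

The Frank Wolfe algorithm (Frank & Wolfe, 1956) handles a convex constraint by linear minimization. Reddi et al. (2016) analyzed its stochastic version for nonconvex objectives. Stochastic Frank Wolfe with momentum (SFWM) passes a moving average of gradients to the linear subproblem (Mokhtari et al., 2020). It is used in adversarial attacks (Chen et al., 2020) and in neural network training (Pethick et al., 2025). On the spectral-norm ball it is Muon with weight decay (Sfyraki & Wang, 2026, Theorem 2).

### 1.2 Motivation

**1. Is momentum free?** Let $L$ be the smoothness constant and $D$ the diameter of the constraint set. Anonymous (n.d., Theorems 3.1 and 3.2) states bounds for SFWM in which $\beta$ is absent. With exact gradients, they imply a long-run average gap of at most $LD^2\gamma/2$.

Those bounds rest on Lemma A.3 of that paper, which for exact gradients says that the momentum equals the current gradient. The lemma already fails at the first step, where $m_0=(1-\beta)\nabla f(\theta_0)$. This does not settle whether the theorems hold. In fact, a bound of the stated form is true when the gap is computed with the momentum in place of the gradient (Lemma A.2 below).

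**2. Is the factor $1/(1-\beta)$ necessary?** The standard argument bounds the lag of the momentum by $LD\gamma/(1-\beta)$. Versions of it appear in Mokhtari et al. (2020), Cutkosky & Mehta (2020), Sfyraki & Wang (2026), and Nandhan et al. (2026). It uses nothing about the set except its diameter.

Curvature of the set is known to govern Frank Wolfe rates for convex objectives without momentum (Garber & Hazan, 2015; Kerdreux et al., 2021; Halbey et al., 2026). We know of no result relating it to the cost of momentum for nonconvex objectives.

Table 1: Coefficient of $LD^2\gamma$ in bounds on the average gap. $W$ is the minimal width of the set and $c_0>0$ is an absolute constant.

| Analysis | Upper bound | Lower bound |
|---|---|---|
| Reddi et al. (2016), $\beta=0$ | $\mathcal O(1)$ | none |
| Sfyraki & Wang (2026, Theorem 3) | $\mathcal O(1/(1-\beta))$ | none |
| Anonymous (n.d.) | $1/2$ (claimed) | none |
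| This paper | $4K_\Omega(\beta)$ | $c_0(W/D)K_\Omega(\beta)$, for $\beta\ge1/2$ and small $\gamma$ |

### 1.3 Contribution

All results concern convex bodies of dimension at least two.

**1. Upper bounds that use the geometry (Section 3.1).** For nonincreasing learning rates, we prove a finite-time bound in which $K_\Omega(\beta)$ replaces $1/(1-\beta)$ in the learning-rate term. For a constant batch size, we prove a long-run bound that contains the standard one when $\gamma\le1-\beta$.

**2. A matching lower bound on every convex body (Section 3.2).** For $\beta\ge1/2$ and $\gamma\le\gamma^*(\Omega,\beta)$, we construct a smooth objective on which SFWM with exact gradients follows a loop forever. Its average gap matches the upper bound up to a factor $\mathcal O(D/W)$. This happens for an open set of initial points and every tie-breaking rule. Hence, on each convex body, no bound of the form $CLD^2\gamma$ with $C$ independent of $\beta$ and $\gamma$ is valid.

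**3. The exponents (Section 4).** The factor $1/(1-\beta)$ has the correct order exactly when the boundary contains a segment. No body has a smaller order than the Euclidean ball.

Table 2: $K_\Omega(\beta)$ for fixed $\Omega$ as $\beta\to1$.

| Constraint set | $K_\Omega(\beta)$ |
|---|---|
| Euclidean ball | $(1-\beta)^{-2/3}$ |
| $\ell_p$ ball, $1<p\le2$ | $\Theta((1-\beta)^{-2/3})$ |
| $\ell_p$ ball, $2\le p<\infty$ | $\Theta((1-\beta)^{-p/(p+1)})$ |
| Any strictly convex body | $o((1-\beta)^{-1})$ |
| Any other convex body | $\Theta((1-\beta)^{-1})$ |

Several ideas come from earlier work. Lemma A.2 is a discrete form of the Lyapunov argument of O'Donoghue & Maddison (2019) and Chen et al. (2024). Goujaud et al. (2025) obtain counterexamples for the heavy-ball method by interpolating cycles. O'Donoghue (2026) gives an attracting cycle of heavy-ball Frank Wolfe on a strongly convex composite problem. Our objective rises along arcs of nearly critical iterates, in the spirit of Whitney (1935). The new ingredients are the tracking inequality of Lemma A.3 and the loop of Appendix D.

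## 2 Preliminaries

Norms are Euclidean. We write $\alpha:=1-\beta$ and $g_t:=\nabla f(\theta_t)$. For random variables $Y_t$, the long-run average is
$$\overline{Y_t}:=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[Y_t].$$

**Assumption 2.1.**

(A1) $\Omega\subset\mathbb R^d$, $d\ge2$, is a convex body, i.e., a compact convex set with nonempty interior. Its diameter is $D$ and its minimal width is $W:=\min_{\|u\|=1}\max_{x,y\in\Omega}\langle u,x-y\rangle$.

(A2) $f$ is differentiable and $L$-smooth on $\Omega$, i.e., $\nabla f$ is $L$-Lipschitz there, with $L>0$.

(A3) The mini-batch gradient is $\hat g_t=g_t+\xi_t$, where $\xi_t$ has mean zero given the past and $\mathbb E\|\xi_t\|^2\le\sigma^2/b_t$. The batch sizes $b_t\geq1$ and learning rates $\gamma_t\in(0,1]$ are deterministic.

Put $\Delta:=\max_\Omega f-\min_\Omega f$ and $B:=\max_\Omega\|\nabla f\|$. Both are finite.

### 2.1 Stochastic Frank Wolfe with momentum

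> **Algorithm 1 (SFWM).** Given $\beta\in[0,1)$ and $\theta_0\in\Omega$, set $m_{-1}=0$. For $t=0,1,\dots$:
>
> 1. $m_t=\beta m_{t-1}+(1-\beta)\hat g_t$
> 2. $v_t\in\operatorname{argmin}_{v\in\Omega}\langle m_t,v\rangle$
> 3. $\theta_{t+1}=\theta_t+\gamma_t(v_t-\theta_t)$

The Frank Wolfe gap is $\mathcal G(\theta):=\max_{v\in\Omega}\langle\nabla f(\theta),\theta-v\rangle$. Define
$$H_t:=\langle m_t,\theta_t-v_t\rangle\ge0,\qquad X_t:=H_t+D\|m_t-g_t\|.$$
Since $\mathcal G(\theta_t)\le X_t$, a bound on $X_t$ controls both the gap and the tracking error $\|m_t-g_t\|$.

### 2.2 Flatness of the constraint set

For $h\in(0,1]$, let
$$\omega(h):=\max\Big\{\frac{\|v-x\|}{D}:\ \|u\|=1,\ v\in\operatorname*{argmax}_{\Omega}\langle u,\cdot\rangle,\ x\in\Omega,\ \langle u,v-x\rangle\le hD\Big\}.$$
This measures how far one can move from a support point while staying within depth $hD$ of its supporting hyperplane. By Lemma A.1, the equation
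$$h\,\omega(h)=1-\beta$$
has a unique solution $h_\beta\in(0,1]$. We define
$$K=K_\Omega(\beta):=\frac1{h_\beta}=\frac{\omega(h_\beta)}{1-\beta}.$$

## 3 Theoretical Main Results

### 3.1 Upper bounds

The proofs for this subsection are in Appendices B and C.

**Theorem 3.1 (Nonincreasing Learning Rate and Arbitrary Batch Size).** *Under Assumption 2.1, if $(\gamma_t)$ is nonincreasing, then for every $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E[X_t]\le K\left(\frac{2\Delta}{T\gamma_{T-1}}+\frac{4D\sigma}{T}\sum_{t<T}\frac1{\sqrt{b_t}}+\frac{4LD^2}{T}\sum_{t<T}\gamma_t\right)+\frac{D(B+KLD\gamma_0)}{(1-\beta)T}.$$
*In particular, if $\gamma_t=\gamma$ and either $\sigma=0$ or $b_t\to\infty$, then*
$$\overline{\mathcal G(\theta_t)}\le4KLD^2\gamma,\qquad\overline{\|m_t-g_t\|}\le4KLD\gamma.\tag{1}$$

For the horizon-free schedule $\gamma_t=(t+1)^{-1/2}$ and $b_t\ge t+1$, the bound is $K(2\Delta+8D\sigma+8LD^2)/\sqrt T$ plus the last term, which is $\mathcal O(1/T)$ for fixed $\beta$.

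When the batch size is constant, the next result also uses the averaging of noise.

**Theorem 3.2 (Constant Learning Rate and Constant Batch Size).** *Under Assumption 2.1, let $\gamma_t=\gamma$ and $b_t=b$. For every $h\in(0,1]$ and every integer $1\le k\le\min\{1/\alpha,1/\gamma\}$,*
$$\overline{X_t}\le\frac{10}{h}\left(\frac{D\sigma}{\sqrt{bk}}+\frac{LD^2\gamma k}{2}\right)+\frac{3LD^2\gamma\,\omega(h)}{1-\beta}.$$

For $\gamma\le\alpha$, the choice $h=1$, $k=\lfloor1/\alpha\rfloor$ gives the standard bound $\mathcal O(D\sigma\sqrt{\alpha/b}+LD^2\gamma/\alpha)$. That bound does not vanish as $\alpha=\gamma\to0$.

In this regime, the choice $k=\lfloor\gamma^{-2/3}\rfloor$, $h=\gamma^{2/9}$ gives $\mathcal O(\gamma^{1/9}+\omega(\gamma^{2/9}))$. This tends to zero on every strictly convex body, even with $b=1$. We do not claim that the dependence on $\sigma$ is sharp.

### 3.2 Lower bound

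The proof of the following theorem is in Appendix D.

**Theorem 3.3 (Lower Bound on Every Convex Body).** *There is an absolute constant $c_0>0$ with the following property. Let $\Omega$ satisfy (A1) and let $\beta\in[1/2,1)$. Then there is $\gamma^*=\gamma^*(\Omega,\beta)>0$ such that, for every $\gamma\in(0,\gamma^*]$ and $L>0$, there are an $L$-smooth $f:\mathbb R^d\to\mathbb R$ and a nonempty open set $V\subset\Omega$ for which Algorithm 1, with exact gradients and $\gamma_t=\gamma$, satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathcal G(\theta_t)\ge c_0KLDW\gamma,\qquad\liminf_{T\to\infty}\frac1T\sum_{t<T}\|m_t-g_t\|\ge c_0KLD\gamma$$
*for every $\theta_0\in V$ and every choice of the minimizers $v_t$.*

In this range of $\beta$ and $\gamma$, the tracking bound in (1) is therefore sharp up to an absolute constant, for all bodies and dimensions. The gap bound is sharp up to a factor $\mathcal O(D/W)$.

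Since $K\to\infty$ as $\beta\to1$ (Proposition 4.1), Theorems 3.1 and 3.2 of Anonymous (n.d.) fail on every convex body once $\beta$ is close enough to one. The counterexample does not concern the case $\beta=0$.

The equation $h\omega(h)=\alpha$ has an informal explanation. Within depth $hD$ of a supporting hyperplane, the iterate can move $\gamma D\omega(h)$ per step toward the support point. During the $1/\alpha$ steps that the momentum remembers, a gradient of size $L\gamma D\omega(h)/\alpha$ can therefore reverse. Carrying a momentum of that size lowers $f$ by about $LD^2\gamma^2h\omega(h)/\alpha$ per step. On a closed loop, curvature must repay this loss, and it can repay only about $LD^2\gamma^2$ per step.

### 3.3 The role of nonconvexity

For convex objectives, the exponent is at most $1/2$ on every body. The proof is in Appendix C.

**Proposition 3.1 (Convex Objectives).** *Assume (A1). Let $f$ be convex, $L$-smooth and bounded below on $\mathbb R^d$. With exact gradients and $\gamma_t=\gamma$,*
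$$\overline{\mathcal G(\theta_t)}\le\Big(\frac12+\frac1{\sqrt{1-\beta}}\Big)LD^2\gamma.$$

## 4 Application to Common Constraint Sets

The following proposition, proved in Appendix E, gives Table 2.

**Proposition 4.1.** *Assume (A1).*

(i) *$(3(1-\beta))^{-2/3}\le K_\Omega(\beta)\le(1-\beta)^{-1}$.*

(ii) *For a Euclidean ball, $K_\Omega(\beta)=(1-\beta)^{-2/3}$.*

(iii) *For an $\ell_p$ ball with $1<p<\infty$, put $\bar p=\max\{2,p\}$. Then $K_\Omega(\beta)=\Theta((1-\beta)^{-\bar p/(\bar p+1)})$, with constants depending on $p$ and $d$.*

(iv) *If $\partial\Omega$ contains a segment of length $\lambda D>0$, then $K_\Omega(\beta)\ge\lambda/(1-\beta)$. If it contains no segment, then $\omega(h)\to0$ as $h\to0$, and $(1-\beta)K_\Omega(\beta)\to0$ as $\beta\to1$.*

Anonymous (n.d.) trains networks in a Euclidean ball and computes attacks in $\ell_\infty$ and $\ell_1$ balls. These sets lie at opposite ends of the range in (i). For $\beta\ge1/2$, small $\gamma$ and exact gradients, the worst long-run gap on the Euclidean ball is
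$$\Theta\big(LD^2\gamma(1-\beta)^{-2/3}\big),$$
with constants independent of the dimension because $W=D$.

On the other two balls the exponent is $1$, with constants depending on $d$. The exponent is also $1$ on spectral-norm and nuclear-norm balls of matrices with at least two rows and columns, because their boundaries contain segments of diagonal matrices.

## 5 Conclusions

For $\beta\ge1/2$, small constant learning rates and vanishing noise, the worst-case cost of momentum in nonconvex Frank Wolfe is determined by the equation $h\omega(h)=1-\beta$. As $\beta\to1$, this cost is unbounded on every convex body of dimension at least two. It is of smaller order than $1/(1-\beta)$ exactly on strictly convex bodies.

The threshold $\gamma^*$ comes from a compactness argument, and the constant $c_0$ is very small. We have not proved matching lower bounds for decaying learning rates or persistent noise.

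## References

Anonymous. Stochastic Frank Wolfe for constrained nonconvex optimization. Manuscript under double-blind review, n.d.

J. Chen, D. Zhou, J. Yi, and Q. Gu. A Frank-Wolfe framework for efficient and effective adversarial attacks. *AAAI*, 2020.

L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization, as Lyapunov predicts. *ICLR*, 2024.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

D. Garber and E. Hazan. Faster rates for the Frank-Wolfe method over strongly-convex sets. *ICML*, 2015.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.

J. Halbey, C. Roux, and S. Pokutta. Curvature-dependent lower bounds for Frank-Wolfe. arXiv:2605.10595, 2026.

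O. Hanner. On the uniform convexity of $L^p$ and $l^p$. *Arkiv för Matematik*, 3, 1956.

T. Kerdreux, A. d'Aspremont, and S. Pokutta. Projection-free optimization on uniformly convex sets. *AISTATS*, 2021.

B. Li, A. Sadeghi, and G. B. Giannakis. Heavy ball momentum for conditional gradient. *NeurIPS*, 2021.

A. Mokhtari, H. Hassani, and A. Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. *JMLR*, 21, 2020.

N. Nandhan, A. Khademi, and A. Silveti-Falls. Boosted stochastic Frank-Wolfe for constrained nonconvex optimization. arXiv:2605.25255, 2026.

B. O'Donoghue. Heavy-ball Frank-Wolfe can converge or cycle on the same problem depending on the split. arXiv:2612.18620, 2026.

B. O'Donoghue and C. J. Maddison. Hamiltonian descent for composite objectives. *NeurIPS*, 2019.

T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls, and V. Cevher. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.

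S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Stochastic Frank-Wolfe methods for nonconvex optimization. *Allerton*, 2016.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

M.-E. Sfyraki and J.-K. Wang. Lions and Muons: Optimization via stochastic Frank-Wolfe under heavy-tailed noise. *ICML*, 2026.

J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 1973.

H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1, 1935.

## A Propositions and Lemmas

We use two known results. A point $w\in\Omega$ is *exposed* by a unit vector $u$ if it is the unique maximizer of $\langle u,\cdot\rangle$ on $\Omega$.

**Proposition A.1** (Rockafellar, 1970, Sections 18 and 25). *A convex body is the closed convex hull of its exposed points. The unit vectors that expose a point are dense in the sphere.*

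**Proposition A.2** (Wells, 1973). *Let $S\subset\mathbb R^d$ be closed and let $\Lambda>0$. Suppose $F:S\to\mathbb R$ and $g:S\to\mathbb R^d$ satisfy*
$$F(y)\le F(x)+\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac\Lambda4\|y-x\|^2-\tfrac1{4\Lambda}\|g(y)-g(x)\|^2$$
*for all $x,y\in S$. Then some $\Lambda$-smooth function on $\mathbb R^d$ has values $F$ and gradients $g$ on $S$.*

Since $5/4-1/20\ge1$, the hypothesis holds with $\Lambda=5C$ whenever, for all $x,y\in S$,
$$\|g(y)-g(x)\|\le C\|y-x\|,\qquad|F(y)-F(x)-\langle g(x),y-x\rangle|\le C\|y-x\|^2.\tag{2}$$

**Lemma A.1.** *If $\|u\|=1$ and $v$ maximizes $\langle u,\cdot\rangle$ on $\Omega$, then for all $x\in\Omega$ and $h\in(0,1]$,*
$$\|v-x\|\le\omega(h)\max\{D,\langle u,v-x\rangle/h\}.$$
*Moreover, $h\le\omega(h)\le1$, and $h\mapsto h\omega(h)$ is an increasing bijection of $(0,1]$.*

*Proof.* If $\langle u,v-x\rangle\le hD$, use the definition of $\omega$. Otherwise apply it to the point of the segment $[v,x]$ at depth $hD$.

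It follows that $\omega(h)/h$ is nonincreasing. Since $\omega$ is nondecreasing, it is continuous. The endpoints of a diameter show that $\omega(1)=1$. The remaining claims follow. □

**Lemma A.2.** *Under the assumptions of Theorem 3.1,*
$$\sum_{t<T}H_t\le\frac{\Delta}{\gamma_{T-1}}+D\sum_{t<T}\|\xi_t\|+\frac{LD^2}2\sum_{t<T}\gamma_t.$$

*Proof.* For $t\ge1$, the optimality of $v_{t-1}$ gives
$$\langle m_{t-1},\theta_t-v_t\rangle\le\langle m_{t-1},\theta_t-v_{t-1}\rangle=(1-\gamma_{t-1})H_{t-1}.$$
Hence $H_t\le\beta H_{t-1}+\alpha\langle\hat g_t,\theta_t-v_t\rangle$ for all $t\ge0$, where $H_{-1}=0$. Summing gives $\sum_{t<T}H_t\le\sum_{t<T}\langle\hat g_t,\theta_t-v_t\rangle$.

The noise contributes at most $D\|\xi_t\|$ to each term. By smoothness,
$$\langle g_t,\theta_t-v_t\rangle\le\frac{f(\theta_t)-f(\theta_{t+1})}{\gamma_t}+\frac{LD^2\gamma_t}2.\tag{3}$$
Since $1/\gamma_t$ is nondecreasing and $0\le f-\min_\Omega f\le\Delta$ on $\Omega$, summation by parts bounds the sum of the first terms on the right by $\Delta/\gamma_{T-1}$. □

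Split the momentum as $m_t=\bar m_t+\zeta_t$, where
$$\bar m_t=\beta\bar m_{t-1}+\alpha g_t,\qquad\zeta_t=\beta\zeta_{t-1}+\alpha\xi_t,\qquad\bar m_{-1}=\zeta_{-1}=0.$$

**Lemma A.3 (Tracking Inequality).** *Under the assumptions of Theorem 3.1, fix $h\in(0,1]$ and put $M_t:=LD\gamma_t\omega(h)/\alpha$. On every sample path,*
$$\sum_{t<T}X_t\le\frac2h\sum_{t<T}(H_t+D\|\zeta_t\|)+3D\sum_{t<T}M_t+\frac{D(B+M_0)}\alpha.$$

*Proof.* The function $\phi_t(x):=(M_t^2+\|x\|^2)^{1/2}$ is convex, 1-Lipschitz and $(1/M_t)$-smooth. Define
$$U_t:=\phi_t(g_t-\bar m_{t-1})-\phi_t(g_t),\qquad\psi_t(g):=\phi_t(g-\bar m_t)-\phi_t(g).$$
We pass from $U_t$ to $U_{t+1}$ by updating the momentum, the gradient and $M_t$ in turn.

First, $g_t-\bar m_t=\beta(g_t-\bar m_{t-1})$. Convexity gives
$$\psi_t(g_t)\le U_t-\alpha\phi_t(g_t-\bar m_{t-1})+\alpha M_t\le U_t-\alpha\|g_t-\bar m_t\|+\alpha M_t.\tag{4}$$

Second, $\|\nabla\psi_t\|\le\min\{2,\|\bar m_t\|/M_t\}$ everywhere, so
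$$\psi_t(g_{t+1})-\psi_t(g_t)\le L\gamma_t\|v_t-\theta_t\|\min\{2,\|\bar m_t\|/M_t\}.$$
If $\|v_t-\theta_t\|\le D\omega(h)$, the right side is at most $2\alpha M_t$. Otherwise, Lemma A.1 with $u=-m_t/\|m_t\|$ gives $\|m_t\|\|v_t-\theta_t\|\le\omega(h)H_t/h$. This inequality is trivial when $m_t=0$. As $\omega(h)\ge h$, we then have
$$\|\bar m_t\|\|v_t-\theta_t\|\le\frac{\omega(h)}h(H_t+D\|\zeta_t\|).$$
Since $L\gamma_t/M_t=\alpha/(D\omega(h))$, in both cases
$$\psi_t(g_{t+1})-\psi_t(g_t)\le2\alpha M_t+\frac\alpha{Dh}(H_t+D\|\zeta_t\|).\tag{5}$$

Third, $0\le\phi_t-\phi_{t+1}\le M_t-M_{t+1}$, so
$$U_{t+1}\le\psi_t(g_{t+1})+M_t-M_{t+1}.\tag{6}$$

Add (4)–(6) and sum over $t<T$. Using $U_0=0$ and $|U_T|\le\|\bar m_{T-1}\|\le B$, we obtain
$$D\sum_{t<T}\|g_t-\bar m_t\|\le\frac1h\sum_{t<T}(H_t+D\|\zeta_t\|)+3D\sum_{t<T}M_t+\frac{D(B+M_0)}\alpha.$$
The claim follows from $X_t\le H_t+D\|\zeta_t\|+D\|g_t-\bar m_t\|$ and $h\le1$. □

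## B Proof of Theorem 3.1

Apply Lemma A.3 with $h=h_\beta$, so that $1/h=K$ and $M_t=KLD\gamma_t$. The recursion for $\zeta_t$ gives $\sum_{t<T}\|\zeta_t\|\le\sum_{t<T}\|\xi_t\|$. Together with Lemma A.2, this yields
$$\sum_{t<T}X_t\le\frac{2K\Delta}{\gamma_{T-1}}+4KD\sum_{t<T}\|\xi_t\|+4KLD^2\sum_{t<T}\gamma_t+\frac{D(B+KLD\gamma_0)}\alpha.$$
Take expectations, use $\mathbb E\|\xi_t\|\le\sigma/\sqrt{b_t}$, and divide by $T$. □

## C Proofs of Theorem 3.2 and Proposition 3.1

*Proof of Theorem 3.2.* Put $Q:=D\sigma/\sqrt{bk}+LD^2\gamma k/2$. For $0\le j\le k$, let
$$S_{t,j}:=\langle m_{t+j}-\beta^jm_t,\ \theta_{t+j}-v_{t+j}\rangle.$$
We have $m_{t+j}-\beta^jm_t=\alpha\sum_{i<j}\beta^i\hat g_{t+j-i}$. By smoothness and orthogonality of the noise terms, its expected distance from $(1-\beta^j)g_{t+j}$ is at most $\alpha LD\gamma j(j-1)/2+\alpha\sigma\sqrt{j/b}$. Using (3) and $1-\beta^j\le\alpha j$, we get
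$$\overline{S_{t,j}}\le\alpha\big(LD^2\gamma j^2/2+D\sigma\sqrt{j/b}\big)\le\alpha kQ.$$

The optimality of $v_t$ gives
$$H_{t+k}\le S_{t,k}+\beta^k\langle m_t,\theta_{t+k}-v_t\rangle=S_{t,k}+\beta^kH_t+\gamma\sum_{j<k}\beta^{k-j}(S_{t,j}-H_{t+j}).$$
Drop the nonpositive terms involving $-H_{t+j}$ and take long-run averages. Since $\mathbb E[H_t]$ is bounded,
$$(1-\beta^k)\overline{H_t}\le(1+\gamma k)\alpha kQ.$$
Here $\gamma k\le1$, and $1-\beta^k\ge\alpha k/2$ because $\alpha k\le1$. Thus $\overline{H_t}\le4Q$.

Finally, $\mathbb E\|\zeta_t\|^2\le\alpha\sigma^2/b\le\sigma^2/(bk)$, so $D\,\mathbb E\|\zeta_t\|\le Q$. Lemma A.3 gives the result. □

*Proof of Proposition 3.1.* We average tangent planes, as in Li et al. (2021). Let $\ell_{-1}\equiv\inf f$ and
$$\ell_t(x):=\beta\ell_{t-1}(x)+\alpha\big(f(\theta_t)+\langle g_t,x-\theta_t\rangle\big).$$
Each $\ell_t$ is an affine minorant of $f$ with slope $m_t$. Since $f-\ell_{t-1}$ is nonnegative and $L$-smooth on $\mathbb R^d$,
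$$e_t:=f(\theta_t)-\ell_{t-1}(\theta_t)\ge\frac{\|g_t-m_{t-1}\|^2}{2L}\ge\frac{\|g_t-m_t\|^2}{2L}.$$
Direct substitution gives $e_{t+1}=\beta e_t+f(\theta_{t+1})-f(\theta_t)+\gamma H_t$.

By Lemma A.2, $\overline{H_t}\le LD^2\gamma/2$, and hence $\overline{e_t}\le LD^2\gamma^2/(2\alpha)$. The Cauchy–Schwarz inequality yields $\overline{\|g_t-m_t\|}\le LD\gamma/\sqrt\alpha$. Now use $\mathcal G(\theta_t)\le X_t$. □

## D Proof of Theorem 3.3

Rescale space so that $D=1$. Multiplying $f$ by a positive number does not change the iterates. It therefore suffices to construct an objective whose smoothness constant is absolute.

Write $h=1/K$ and $\omega=\omega(h)=\alpha K$. Every requirement below that $\gamma$ be small depends only on $\Omega$ and $\beta$.

### D.1 Three exposed points

We first find distinct points $\mathsf a,\mathsf b,\mathsf c$, exposed by unit vectors $u_{\mathsf a},u_{\mathsf b},u_{\mathsf c}$, such that
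$$s:=\|\mathsf a-\mathsf b\|\ge\frac\omega5,\qquad\langle u_{\mathsf a},\mathsf a-\mathsf b\rangle\le\frac{8hs}\omega,\qquad\max\{s,\|\mathsf a-\mathsf c\|\}\ge\frac13.\tag{7}$$

Let $(u,v,x)$ attain $\omega(h)$. By Proposition A.1, some unit vector $u_{\mathsf a}$ with $\|u_{\mathsf a}-u\|\le h$ exposes a point $\mathsf a$. Both points $y\in\{v,x\}$ satisfy $\langle u_{\mathsf a},\mathsf a-y\rangle\le2h$, and one of them has $\|\mathsf a-y\|\ge\omega/2$. At that point the continuous convex function
$$y\mapsto\|\mathsf a-y\|-\frac\omega{8h}\langle u_{\mathsf a},\mathsf a-y\rangle$$
is at least $\omega/4$. By Proposition A.1, it is at least $\omega/5$ at some exposed point $\mathsf b$. This gives the first two inequalities.

Some point of $\Omega$ is at distance at least $1/2$ from $\mathsf a$, so some exposed point is at distance at least $1/3$. If $s<1/3$, let $\mathsf c$ be that point. Otherwise let $\mathsf c$ be any third exposed point, which exists by (A1).

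Three distinct exposed points are not collinear. We may therefore write each point of their triangle uniquely as $\mathsf a+y(\mathsf b-\mathsf a)+z(\mathsf c-\mathsf a)$.

### D.2 A simple closed curve

Fix an integer $N\ge5$ with $2^{-N}\le\min\{h,s/8\}$. Extend periodically the following word of length $J=5N+2$:
$$w_0\cdots w_{J-1}=\underbrace{\mathsf a^N}_{\rm I}\ \underbrace{(\mathsf{ba})^N}_{\rm II}\ \underbrace{\mathsf{bb}}_{\rm III}\ \underbrace{(\mathsf{ca})^N}_{\rm IV}.$$
For $q\in[0.45,0.5]$, let $\Gamma_q$ be the $J$-periodic curve with
$$\Gamma_q(j+\tau)=w_j+q^\tau(\Gamma_q(j)-w_j)\qquad(j\in\mathbb Z,\ 0\le\tau\le1).$$
We call the piece over $[j,j+1]$ a *run* toward $w_j$. Periodicity forces $\Gamma_q(0)=\frac{1-q}{1-q^J}\sum_{j<J}q^{J-1-j}w_j$. Hence $\Gamma_q(\tau)$ is jointly continuous in $(q,\tau)$ and lies in the relative interior of the triangle.

The coordinates $y,z$ along the curve have four properties.

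(P1) On II and III, $z\le2^{-N}\le1/32$.

(P2) On II, $y\le1/(1+q)<0.69$. Indeed, $y\le q/(1+q)$ at the start of II. A run toward $\mathsf b$ then ends with $y\le1/(1+q)$, and the next run restores $y\le q/(1+q)$.

(P3) On the runs toward $\mathsf a$ in II, $y\ge q(1-q)>0.24$. Likewise, $z>0.24$ on IV after its first run.

(P4) The endpoint $\mathsf e$ of III has $y\ge1-q^2\ge3/4$.

We claim that $\Gamma_q$ is injective modulo $J$. The coordinate $z$ strictly decreases along I, II, III. The coordinate $y$ strictly decreases along IV followed by I. So a self-intersection must pair a point of II or III with a point of IV.

By (P1) and (P3), the latter point lies on the first run of IV and equals $\lambda\mathsf e+(1-\lambda)\mathsf c$ with $\lambda\ge31/32$. By (P4), it has $y>0.72$, so by (P2) it is not on II. Finally, III lies on the line $\mathsf{eb}$, which meets the line $\mathsf{ec}$ only at the junction $\mathsf e$. This proves the claim.

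By compactness, there is $d_0>0$, independent of $q$, such that
$$\|\Gamma_q(\tau)-\Gamma_q(\tau')\|\ge d_0\quad\text{whenever }1/4\le|\tau-\tau'|\le J/2.\tag{8}$$

Call the $N$ runs toward $\mathsf a$ in II the *pulse runs*. Every point $x$ on them satisfies
$$\|\mathsf a-x\|\ge\frac s{10},\qquad\langle u_{\mathsf a},\mathsf a-x\rangle\le\frac{13s}{\alpha K^2},\qquad\max_{v\in\Omega}\langle u_{\mathsf a},x-v\rangle\ge\frac W4.\tag{9}$$
To see this, use (7) and (P1)–(P3). The first quantity is at least $ys-z\ge0.24s-s/8$. The second is at most $8hs/\omega+h\le13hs/\omega$. The third is at least $(1-y-z)W$.

There are also at least $N-1$ runs toward $\mathsf a$ on which
$$\|\mathsf a-x\|\ge1/30.\tag{10}$$
If $s\ge1/3$, take the pulse runs. Otherwise take the runs toward $\mathsf a$ in IV, except the first. On those, $y\le q^3\le1/8$ and $z>0.24$, so $\|\mathsf a-x\|\ge(z-y)/3\ge1/30$.

### D.3 Prescribed iterates and gradients

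Let $n$ be the least integer with $q:=(1-\gamma)^n\le1/2$. For small $\gamma$, we have $q\ge0.45$, $1/2\le\gamma n\le1$, and $\gamma\le\alpha$. Put
$$x_t:=\Gamma_q(t/n),\qquad w(t):=w_{\lfloor t/n\rfloor},\qquad P:=Jn.$$
Then $x_{t+1}=x_t+\gamma(w(t)-x_t)$, and $x_0,\dots,x_{P-1}$ are distinct. Call $t$ *central* if $n/4\le t\bmod n\le3n/4$.

Let $k:=\lceil K/(10s)\rceil$. Since $1\le K/s\le5/\alpha$ and $\alpha\le1/2$,
$$K/10\le sk\le2K,\qquad\alpha(k-1)\le1/2,\qquad\alpha k\le1.\tag{11}$$
A *pulse* is the following function on $[0,4k]$:
$$\chi(\tau)=\begin{cases}\tau^2,&0\le\tau\le k,\\2k^2-(\tau-2k)^2,&k\le\tau\le3k,\\(4k-\tau)^2,&3k\le\tau\le4k.\end{cases}$$
In each pulse run, place as many consecutive integer translates of $\chi$ as fit within the central indices. For small $\gamma$, at least $n/(12k)$ fit.

Let $\chi_t$ be the resulting $P$-periodic sequence, equal to zero elsewhere. It takes values in $[0,2k^2]$. Its first and second differences are bounded in absolute value by $2k$ and $2$, respectively. Define
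$$\mu_t:=\alpha\gamma s\chi_t,\qquad r_t:=\frac{\mu_t-\beta\mu_{t-1}}\alpha,\qquad\tilde g_t:=-r_tu_{\mathsf a}.$$
The intended momentum is $-\mu_tu_{\mathsf a}$, and $\tilde g_t$ is the gradient that produces it. Both vanish outside the central indices of the pulse runs.

By (11), $|r_{t+1}-r_t|\le\gamma s(2+2\alpha k)\le4\gamma s$. This difference vanishes outside the pulse runs. So (9) gives, for all $t$,
$$\|\tilde g_{t+1}-\tilde g_t\|\le40\|x_{t+1}-x_t\|.\tag{12}$$

Near the end of each pulse, the gradient opposes the momentum. Let $\mathcal I$ be the set of indices that lie $i$ steps before the end of a pulse for some $0\le i<k$. At such an index, (11) and $\beta\ge1/2$ give
$$r_t=\gamma s\big(\alpha i^2-\beta(2i+1)\big)\le-\gamma s(i+1)/2.$$
Since $J\le6N$,
$$\frac1P\sum_{t\in\mathcal I,\ 0\le t<P}|r_t|\ge\frac N{Jn}\cdot\frac n{12k}\cdot\frac{\gamma sk^2}4\ge\frac{\gamma K}{2880}.\tag{13}$$

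### D.4 Prescribed function values

Put $\delta_t:=\langle u_{\mathsf a},\mathsf a-x_t\rangle\ge0$. Whenever $\mu_t\ne0$, we have $\delta_{t+1}=(1-\gamma)\delta_t$. Shifting an index in a periodic sum shows that the first-order decrease over one period is
$$A:=-\sum_{t<P}\langle\tilde g_t,x_{t+1}-x_t\rangle=\gamma\sum_{t<P}r_t\delta_t=\frac{\gamma(\alpha+\beta\gamma)}\alpha\sum_{t<P}\mu_t\delta_t.$$
By (11), $\mu_t\le8\alpha\gamma K^2/s$. By (9), it follows that $\mu_t\delta_t\le104\gamma$. At most $Nn$ terms are nonzero, so $0\le A\le208N\gamma$.

On the other hand, (10) gives, for small $\gamma$,
$$\Sigma:=\sum_{t<P,\ t\text{ central}}\|x_{t+1}-x_t\|^2\ge(N-1)\,\frac n3\Big(\frac\gamma{30}\Big)^2\ge\frac{N\gamma}{6750}.$$
Thus $\eta:=A/\Sigma$ lies in $[0,2\cdot10^6]$. Set $F_0=0$ and
$$F_{t+1}:=F_t+\langle\tilde g_t,x_{t+1}-x_t\rangle+\eta\,\mathbf 1[t\text{ central}]\,\|x_{t+1}-x_t\|^2.\tag{14}$$
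By the choice of $\eta$, the sequence $F_t$ is $P$-periodic.

We claim that the data $(x_t,F_t,\tilde g_t)$ satisfy (2) with $C=C_1:=40+2\cdot10^6$. Represent two distinct points by indices $i<j$ with $j-i\le P/2$. There are three cases.

*Case 1: no multiple of $n$ lies strictly between $i$ and $j$.* The points $x_i,\dots,x_j$ are ordered on a segment, so the step lengths between them sum to $\|x_j-x_i\|$. By (12), any two of $\tilde g_i,\dots,\tilde g_j$ differ by at most $40\|x_j-x_i\|$. Summing (14) gives, for $l\in\{i,j\}$,
$$|F_j-F_i-\langle\tilde g_l,x_j-x_i\rangle|\le(40+\eta)\|x_j-x_i\|^2.$$

*Case 2: a multiple of $n$ lies strictly between them, and $j-i<n/4$.* No index in $[i,j]$ is central. Hence $\tilde g_i=\tilde g_j=0$ and $F_i=F_j$.

*Case 3: $j-i\ge n/4$.* By (8), $\|x_j-x_i\|\ge d_0$. Also $\|\tilde g_t\|\le2\gamma k^2$ for all $t$, and
$$|F_j-F_i|\le P\gamma^2(2k^2+\eta)\le J\gamma(2k^2+\eta).$$
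The numbers $J,k,d_0$ do not depend on $\gamma$, so (2) holds for small $\gamma$.

This proves the claim. From now on, $\gamma$ is fixed.

### D.5 The objective and the actual iterates

The intended momentum vanishes on much of the loop. We add a small momentum that steers the algorithm there.

For $\varepsilon\in(0,1)$, put $\varepsilon_t=\varepsilon^2$ if $t\equiv-1\pmod P$, and $\varepsilon_t=\varepsilon$ otherwise. Define
$$m_t^\varepsilon:=-(\mu_t+\varepsilon_t)u_{w(t)},\qquad g_t^\varepsilon:=(m^\varepsilon_t-\beta m^\varepsilon_{t-1})/\alpha.$$
Then $\|g^\varepsilon_t-\tilde g_t\|\le2\varepsilon/\alpha$ and $\|m^\varepsilon_{-1}\|=\varepsilon^2$.

On the closed ball of radius $\rho$ around each $x_t$, prescribe the affine function $F_t+\langle g_t^\varepsilon,x-x_t\rangle$ and its gradient. Within one ball, the left sides of (2) vanish. There are finitely many distinct centers, so continuity gives (2) between different balls with $C=2C_1$, for all sufficiently small $\rho$ and $\varepsilon$. Fix such a $\rho\le W/16$.

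Next take $\varepsilon$ small enough that two further conditions hold:

- For each $w\in\{\mathsf a,\mathsf b,\mathsf c\}$ and each $u'$ with $\|u'-u_w\|\le\varepsilon$, every maximizer of $\langle u',\cdot\rangle$ on $\Omega$ is within $\rho$ of $w$. This is possible because $u_w$ exposes $w$ and $\Omega$ is compact.
- $4\varepsilon/\alpha\le W|r_t|/16$ for all $t\in\mathcal I$.

Proposition A.2 now gives a $10C_1$-smooth function $f$ with $\nabla f=g_t^\varepsilon$ on the ball around $x_t$. Let $V$ be the set of interior points of $\Omega$ at distance less than $\rho$ from $x_0$. It is open and nonempty.

Take $\theta_0\in V$. We show by induction that $\|\theta_t-x_t\|\le\rho$ for all $t$. If this holds up to time $t$, the observed gradients are $g^\varepsilon_0,\dots,g^\varepsilon_t$. Since $m_{-1}=0$,
$$m_t=m_t^\varepsilon-\beta^{t+1}m^\varepsilon_{-1}.\tag{15}$$
If $t\equiv-1\pmod P$, then $m_t=(1-\beta^{t+1})m_t^\varepsilon$, so $v_t=w(t)$. Otherwise, $-m_t/(\mu_t+\varepsilon)$ is within $\varepsilon$ of $u_{w(t)}$, so $\|v_t-w(t)\|\le\rho$. In both cases,
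$$\|\theta_{t+1}-x_{t+1}\|\le(1-\gamma)\rho+\gamma\rho=\rho.$$

For $t\in\mathcal I$, we have $\tilde g_t=|r_t|u_{\mathsf a}$. By (9) and (15),
$$\mathcal G(\theta_t)\ge|r_t|\Big(\frac W4-\rho\Big)-\frac{2\varepsilon}\alpha\ge\frac{W|r_t|}8,\qquad\|m_t-g_t\|\ge\mu_t+|r_t|-\frac{4\varepsilon}\alpha\ge\frac{|r_t|}2.$$
Both quantities are nonnegative at all other times. Average them using (13), and multiply $f$ by $L/(10C_1)$. This proves the theorem with $c_0=1/(8\cdot2880\cdot10C_1)$. □

## E Proof of Proposition 4.1

(i) The upper bound follows from $\omega\le1$. For the lower bound, it suffices to show $\omega(h)\ge\sqrt h/3$, since then $\alpha\ge h_\beta^{3/2}/3$.

Let $n=\lceil\sqrt{\pi/h}\rceil\le3/\sqrt h$, and let $u_0$ be the direction of a diameter. Take equally spaced unit vectors $u_0,\dots,u_n=-u_0$ on a half great circle. Let $v_i$ maximize $\langle u_i,\cdot\rangle$ on $\Omega$. Since $\|v_0-v_n\|=D$, some $i$ has $\|v_i-v_{i+1}\|\ge D/n$. Moreover,
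$$\langle u_i,v_i-v_{i+1}\rangle\le\langle u_i-u_{i+1},v_i-v_{i+1}\rangle\le\frac\pi n\|v_i-v_{i+1}\|.$$
The point of $[v_i,v_{i+1}]$ at distance $D/n$ from $v_i$ therefore has depth at most $\pi D/n^2\le hD$. Hence $\omega(h)\ge1/n$.

(ii) On a ball, $\|v-x\|^2\le D\langle u,v-x\rangle$, with equality for $x$ on the sphere. Thus $\omega(h)=\sqrt h$.

(iii) Since $\omega$ is invariant under scaling, take the unit ball. Its modulus of convexity is at least a constant times $\varepsilon^{\bar p}$ (Hanner, 1956). So for $x,v\in\Omega$, the set $\Omega$ contains the Euclidean ball of radius $c_{p,d}\|v-x\|^{\bar p}$ around $(x+v)/2$, for some $c_{p,d}>0$. If $v$ maximizes $\langle u,\cdot\rangle$, this gives $\langle u,v-x\rangle\ge2c_{p,d}\|v-x\|^{\bar p}$. Hence $\omega(h)=\mathcal O(h^{1/\bar p})$.

For $p\le2$, the matching lower bound is in the proof of (i). For $p>2$, take $u=v=e_1$ and $x=(1-\tau^p)^{1/p}e_1+\tau e_2$ with $0<\tau\le1$. This point has depth at most $\tau^p$ and distance at least $\tau$ from $v$. Thus $\omega(h)=\Theta(h^{1/\bar p})$, and solving $h\omega(h)=\alpha$ gives the claim.

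(iv) A supporting hyperplane at the midpoint of a boundary segment contains the whole segment. Hence $\omega\ge\lambda$ and $K\ge\lambda/\alpha$.

Conversely, suppose $\omega(h)$ does not tend to zero as $h\to0$. A limit of maximizing triples $(u,v,x)$ gives two distinct maximizers of one nonzero linear function, and hence a boundary segment. Finally, $h_\beta\le\sqrt\alpha\to0$ as $\beta\to1$, and $\alpha K=\omega(h_\beta)$. □
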